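# Short Proofs for Counting and Bounding Binary Error-Correcting Constrained Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit two results of Rameshwar and Kashyap (2023) on binary constrained codes. The first, their main theorem, expresses the number of constrained codewords in a binary linear code as a sum of Fourier coefficients over the dual code. We prove it, for every such code and every constraint, by evaluating one sum in two orders. The proof uses neither Plancherel's theorem, nor Fourier inversion, nor any theorem about dual codes. The formula is classical, and our gain over its shortest textbook proof lies in the prerequisites only. The second result is a linear programming (LP) bound on constrained codes of a given minimum distance. We derive it, together with its comparisons with the trivial bounds, from one chain of inequalities. The chain contains a convex programming bound that is never weaker than the LP bound, and we determine the exact relation between the two when the constraint is an affine subspace.

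## I. Introduction

Storage and communication systems often admit only the words in some set $\mathcal A\subseteq\{0,1\}^n$, called a constraint [8]. When the channel is also noisy, one needs error-correcting codes that lie inside $\mathcal A$. Rameshwar and Kashyap [1] gave two approaches to estimating the sizes of such codes. Our aim is to derive both with as little machinery as possible.

Their first approach starts from a linear code $\mathcal C$ and retains the codewords that lie in $\mathcal A$. The main theorem [1, Thm. III.1] states that the number of these is $|\mathcal C|\sum_{\mathbf s\in\mathcal C^\perp}\widehat{\mathbb 1_{\mathcal A}}(\mathbf s)$. This is the Poisson summation formula for the function $\mathbb 1_{\mathcal A}$, and we know of four earlier routes to it.

1. The proof in [1] combines Plancherel's theorem with the Fourier transform of $\mathbb 1_{\mathcal C}$. Forney [3, Sec. 3.1] argues similarly.
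2. One may sum the Fourier inversion formula over $\mathcal C$ and evaluate the resulting character sum over a subspace, as in Wood [4, Thm. 7.3].
3. MacWilliams and Sloane [2, Ch. 5, Lemma 2] use that character sum to prove the formula with $\mathcal C$ and $\mathcal C^\perp$ interchanged. The form above then follows from the duality theorems $\mathcal C^{\perp\perp}=\mathcal C$ and $|\mathcal C||\mathcal C^\perp|=2^n$.
4. A folklore argument writes $\mathbb 1_{\mathcal C}$ as a product over parity checks and expands it. This also needs the two duality theorems.

Our proof uses only a basis of $\mathcal C$ and the expansion of the product $\prod_i(1+(-1)^{y_i})$. Counted from the definitions, it needs fewer auxiliary results than any of these routes. The gain is modest, however, and the cancellation behind it is the classical one. Route 2 is the closest earlier argument: writing out all of its lemmas leads to the sum that we evaluate. A reader who takes those lemmas for granted already has a proof as short as ours, and in that sense we do not beat the textbook proof. Computing one quantity in two ways is also the idea behind Chang and Wolf's derivation of the MacWilliams identities [5].

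The second approach in [1] bounds the size of any code in $\mathcal A$ of minimum distance at least $d$, by adapting Delsarte's LP [6]. In the numerical examples of [1], it improves on the generalized sphere packing bound [9]. The development there first proves Delsarte's bound, imposes it as a side condition in a new LP, and later compares the two programs through a third. We show that the side condition is automatic once we record that a code with $M$ words has $M^2$ ordered pairs of words. This gives Theorems III.2 and III.3 and Propositions III.1 and III.2 of [1] in a single short proof, along with an intermediate bound that can be strictly better. The test function that we use is the standard one [1], [6], [7].

Section II fixes notation. Section III proves the counting theorem and the upper bounds, and Section IV applies our arguments to the 2-charge constraint. Section V concludes the paper.

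## II. Preliminaries

### A. Notation

We identify $\{0,1\}^n$ with the space $\mathbb F_2^n$ of row vectors. The Hamming weight of $\mathbf x$ is $w(\mathbf x)$, and $\mathbf x\cdot\mathbf s=\sum_i x_is_i$. The indicator function of a set $\mathcal B$ is $\mathbb 1_{\mathcal B}$. A sum over words with no stated range runs over $\mathbb F_2^n$. For $f:\mathbb F_2^n\to\mathbb R$, we put $\operatorname{val}(f)=\sum_{\mathbf x}f(\mathbf x)$. Inequalities between functions are pointwise.

### B. Block Codes and Constrained Sequences

An $[n,k]$ linear code $\mathcal C$ is a $k$-dimensional subspace of $\mathbb F_2^n$. Its dual $\mathcal C^\perp$ consists of the words orthogonal to every codeword. If the rows of $G$ form a basis of $\mathcal C$, then $\mathbf u\mapsto\mathbf uG$ is a bijection from $\mathbb F_2^k$ to $\mathcal C$, and $\mathbf s\in\mathcal C^\perp$ exactly when $\mathbf sG^T=\mathbf 0$.

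A constraint is an arbitrary set $\mathcal A\subseteq\mathbb F_2^n$. We write $N(\mathcal C;\mathcal A)=|\mathcal C\cap\mathcal A|$. For $1\le d\le n$, we let $A(n,d;\mathcal A)$ be the largest size of a subset of $\mathcal A$ in which distinct words are at distance at least $d$.

For $\mathcal B\subseteq\mathbb F_2^n$, define

$$r_{\mathcal B}(\mathbf x)=\#\{(\mathbf b,\mathbf b')\in\mathcal B\times\mathcal B:\ \mathbf b+\mathbf b'=\mathbf x\}.$$

This is the function written $2^n(\mathbb 1_{\mathcal B}\star\mathbb 1_{\mathcal B})$ in [1]. It satisfies $r_{\mathcal B}(\mathbf 0)=|\mathcal B|$ and $\operatorname{val}(r_{\mathcal B})=|\mathcal B|^2$.

### C. Fourier Coefficients

The Fourier coefficients of $f:\mathbb F_2^n\to\mathbb R$ are

$$\widehat f(\mathbf s)=2^{-n}\sum_{\mathbf x}f(\mathbf x)(-1)^{\mathbf x\cdot\mathbf s}.$$

We assume no theorem about them. We need only that, for $m\ge0$ and $\mathbf y\in\mathbb F_2^m$, the distributive law gives

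$$\sum_{\mathbf u\in\mathbb F_2^m}(-1)^{\mathbf u\cdot\mathbf y}=\prod_{i=1}^m\bigl(1+(-1)^{y_i}\bigr)=\begin{cases}2^m,&\text{if }\mathbf y=\mathbf 0,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

## III. Main Results

### A. Counting Constrained Codewords in Linear Codes

We begin with the main theorem of [1].

**Theorem III.1.** *For every $[n,k]$ binary linear code $\mathcal C$ and every $\mathcal A\subseteq\mathbb F_2^n$,*

$$N(\mathcal C;\mathcal A)=|\mathcal C|\sum_{\mathbf s\in\mathcal C^\perp}\widehat{\mathbb 1_{\mathcal A}}(\mathbf s).$$

*Proof.* Let the rows of $G$ be a basis of $\mathcal C$, and consider

$$\Sigma=2^{-n}\sum_{\mathbf x\in\mathcal A}\ \sum_{\mathbf u\in\mathbb F_2^k}\ \sum_{\mathbf s\in\mathbb F_2^n}(-1)^{(\mathbf x+\mathbf uG)\cdot\mathbf s}.$$

Sum over $\mathbf s$ first. By (1), $\Sigma$ counts the pairs $(\mathbf x,\mathbf u)$ with $\mathbf x=\mathbf uG$, so $\Sigma=N(\mathcal C;\mathcal A)$.

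Now sum over $\mathbf u$ first, writing the exponent as $\mathbf x\cdot\mathbf s+\mathbf u\cdot(\mathbf sG^T)$. By (1), only the words $\mathbf s$ with $\mathbf sG^T=\mathbf 0$ remain, each with a factor $2^k=|\mathcal C|$. Hence $\Sigma=|\mathcal C|\sum_{\mathbf s\in\mathcal C^\perp}\widehat{\mathbb 1_{\mathcal A}}(\mathbf s)$. ∎

*Remark.* The duality theorems needed in routes 3 and 4 are consequences here. Taking $\mathcal A=\{\mathbf 0\}$ gives $|\mathcal C||\mathcal C^\perp|=2^n$. Applying this to $\mathcal C^\perp$ as well shows that the inclusion $\mathcal C\subseteq\mathcal C^{\perp\perp}$ is an equality.

### B. Upper Bounds for Constrained Systems

We now turn to codes that need not be linear. Fix $1\le d\le n$, and let $\mathcal K=\mathcal K(n,d)$ be the closed convex cone of functions $f:\mathbb F_2^n\to\mathbb R$ such that

$$f\ge0,\qquad \widehat f\ge0,\qquad f(\mathbf x)=0\ \text{ whenever }1\le w(\mathbf x)\le d-1.$$

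We consider three programs over this cone:

$$\begin{aligned}
D&=\max\{\operatorname{val}(f):\ f\in\mathcal K,\ f(\mathbf 0)=1\},\\
L&=\max\{\operatorname{val}(f):\ f\in\mathcal K,\ f\le r_{\mathcal A},\ f(\mathbf 0)\le D\},\\
Q&=\max\{f(\mathbf 0):\ f\in\mathcal K,\ f\le r_{\mathcal A},\ f(\mathbf 0)^2\le\operatorname{val}(f)\}.
\end{aligned}$$

Here $D=D(n,d)$ is the value of Delsarte's LP, and $L$ is the value of the LP $\mathsf{Del}(n,d;\mathcal A)$ of [1]. The program for $Q$ is convex but not linear, and it makes no reference to $D$.

**Lemma III.1.** *Every $f\in\mathcal K$ satisfies $0\le f\le f(\mathbf 0)$. The three maxima above exist, and every $f\in\mathcal K$ satisfies*

$$\operatorname{val}(f)\le D\,f(\mathbf 0).\tag{2}$$

*Proof.* By (1),

$$\sum_{\mathbf s}\widehat f(\mathbf s)(-1)^{\mathbf x\cdot\mathbf s}=2^{-n}\sum_{\mathbf y}f(\mathbf y)\sum_{\mathbf s}(-1)^{(\mathbf x+\mathbf y)\cdot\mathbf s}=f(\mathbf x).\tag{3}$$

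Since $\widehat f\ge0$, the left side is largest at $\mathbf x=\mathbf 0$. This proves the first claim, and shows that all three feasible sets are compact. The first contains $\mathbb 1_{\{\mathbf 0\}}$ and the other two contain the zero function, so the maxima exist. If $f(\mathbf 0)=0$, then $f=0$ and (2) is trivial. Otherwise, $f/f(\mathbf 0)$ is feasible for $D$, which gives (2). ∎

**Theorem III.2.** *For every $\mathcal A\subseteq\mathbb F_2^n$ and $1\le d\le n$,*

$$A(n,d;\mathcal A)\ \le\ Q\ \le\ \sqrt L\ \le\ \min\{D,|\mathcal A|\}.$$

*Proof.* Let $\mathcal B\subseteq\mathcal A$ have minimum distance at least $d$. Then $0\le r_{\mathcal B}\le r_{\mathcal A}$, the function $r_{\mathcal B}$ vanishes at weights $1,\dots,d-1$, and

$$2^n\,\widehat{r_{\mathcal B}}(\mathbf s)=\sum_{\mathbf b,\mathbf b'\in\mathcal B}(-1)^{(\mathbf b+\mathbf b')\cdot\mathbf s}=\Bigl(\sum_{\mathbf b\in\mathcal B}(-1)^{\mathbf b\cdot\mathbf s}\Bigr)^2\ge0.$$

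Since $r_{\mathcal B}(\mathbf 0)^2=|\mathcal B|^2=\operatorname{val}(r_{\mathcal B})$, this function is feasible for $Q$. Hence $|\mathcal B|\le Q$.

Next, let $f$ attain $Q$. By (2), $Q^2\le\operatorname{val}(f)\le DQ$, so $f(\mathbf 0)=Q\le D$. Thus $f$ is feasible for $L$, and $Q^2\le\operatorname{val}(f)\le L$.

Finally, let $f$ attain $L$. Then $L\le Df(\mathbf 0)\le D^2$ by (2), and $L\le\operatorname{val}(r_{\mathcal A})=|\mathcal A|^2$. ∎

The inequality $A(n,d;\mathcal A)\le\sqrt L$ is [1, Thm. III.3], and the last inequality of the chain is [1, Props. III.1 and III.2]. The case $\mathcal A=\mathbb F_2^n$ gives Delsarte's bound [1, Thm. III.2].

For affine constraints, we can say exactly what is lost in passing from $Q$ to $\sqrt L$.

**Proposition III.1.** *Let $\mathcal A$ be a coset of a subspace $V\subseteq\mathbb F_2^n$. Let $D_V$ be the maximum of $\operatorname{val}(g)$ over those $g\in\mathcal K$ that have $g(\mathbf 0)=1$ and vanish outside $V$. Then*

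$$Q=D_V\qquad\text{and}\qquad L=D_V\cdot\min\{D,|\mathcal A|\}.$$

*Proof.* Here $r_{\mathcal A}=|\mathcal A|\,\mathbb 1_V$. By Lemma III.1, the nonzero $f\in\mathcal K$ with $f\le r_{\mathcal A}$ are precisely the functions $tg$, with $g$ as in the statement and $0<t\le|\mathcal A|$.

The program for $L$ maximizes $t\operatorname{val}(g)$ subject to $t\le\min\{D,|\mathcal A|\}$. The program for $Q$ maximizes $t$ subject to $t\le\operatorname{val}(g)$ and $t\le|\mathcal A|$. The last condition is redundant, because $g\le\mathbb 1_V$ gives $\operatorname{val}(g)\le|\mathcal A|$. Both formulas follow. ∎

Thus, for an affine constraint, the bound $\sqrt L$ is the geometric mean of $Q$ and the trivial bound $\min\{D,|\mathcal A|\}$.

### C. Symmetrizing the Programs

For completeness, we recover [1, Thm. III.4] as well. The averaging argument is the one used there, and it also applies to $Q$.

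**Theorem III.3.** *Let $H$ be a group of coordinate permutations that map $\mathcal A$ onto itself. The values $L$ and $Q$ are unchanged if $f$ is required to be constant on the orbits of $H$. For such $f$, each pointwise condition need only be imposed at one word of each orbit.*

*Proof.* For $\pi\in H$, put $f^\pi(\mathbf x)=f(\pi\mathbf x)$. The map $\pi$ is linear and preserves weights, dot products and $\mathcal A$. Therefore

$$\widehat{f^\pi}=(\widehat f\,)^\pi,\qquad r_{\mathcal A}^\pi=r_{\mathcal A},\qquad f^\pi(\mathbf 0)=f(\mathbf 0),\qquad \operatorname{val}(f^\pi)=\operatorname{val}(f).$$

Both feasible sets are thus invariant under $H$, and both are convex. Replacing $f$ by $|H|^{-1}\sum_{\pi\in H}f^\pi$ gives an invariant feasible function with the same objective value. For invariant $f$, each of $f$, $\widehat f$, $w$ and $r_{\mathcal A}$ is constant on orbits, which proves the last claim. ∎

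Taking $H$ to be the full symmetry group of $\mathcal A$, and the values of $f$ on the orbits as variables, gives the symmetrized LP of [1].

## IV. Example: The 2-Charge Constraint

Let $n\ge3$ and $m=\lfloor (n-1)/2\rfloor$. The 2-charge constraint $S_2$ of [1, Sec. IV-A] consists of the words with $x_1=0$ and $x_{2i}+x_{2i+1}=1$ for $1\le i\le m$. When $n$ is even, the last bit is free.

### A. Computation of the Fourier Transform

The pairs $(x_{2i},x_{2i+1})$ range independently over $\{10,01\}$. The distributive law therefore gives

$$2^n\,\widehat{\mathbb 1_{S_2}}(\mathbf s)=\varepsilon(\mathbf s)\prod_{i=1}^m\bigl((-1)^{s_{2i}}+(-1)^{s_{2i+1}}\bigr),$$

where $\varepsilon(\mathbf s)=1$ for odd $n$ and $\varepsilon(\mathbf s)=1+(-1)^{s_n}$ for even $n$. The right side vanishes unless $s_{2i}=s_{2i+1}$ for all $i\le m$ and, for even $n$, also $s_n=0$. When these conditions hold, it equals $2^{\lfloor n/2\rfloor}(-1)^{s_2+s_4+\dots+s_{2m}}$. This proves [1, Lemma IV.1].

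### B. Upper Bounds on Code Sizes

**Corollary IV.1.** *Let $n=2m+1$, $1\le d\le2m$ and $\mathcal A=S_2$. Then*

$$Q=D(m,\lceil d/2\rceil)\qquad\text{and}\qquad L=Q\cdot\min\{D(n,d),2^m\}.$$

*Proof.* The set $S_2$ is a coset of the image $V$ of the map $\phi(\mathbf u)=(0,u_1,u_1,\dots,u_m,u_m)$. If $g$ vanishes outside $V$ and $h=g\circ\phi$, then

$$2^n\,\widehat g(\mathbf s)=2^m\,\widehat h(s_2+s_3,\ \dots,\ s_{2m}+s_{2m+1}).$$

The argument of $\widehat h$ ranges over all of $\mathbb F_2^m$, and $w(\phi(\mathbf u))=2w(\mathbf u)$. Hence $g\in\mathcal K(n,d)$ if and only if $h\in\mathcal K(m,\lceil d/2\rceil)$. Since $g(\mathbf 0)=h(\mathbf 0)$ and $\operatorname{val}(g)=\operatorname{val}(h)$, Proposition III.1 gives the result. ∎

We use this to show that $Q$ can be strictly smaller than $\sqrt L$. Take $d=3$ and $m\ge2$. For $h\in\mathcal K(m,2)$ with $h(\mathbf 0)=1$, identity (3) gives

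$$1=h(\mathbf 0)+h(10\cdots0)=\sum_{\mathbf s\in\mathbb F_2^m}\widehat h(\mathbf s)\bigl(1+(-1)^{s_1}\bigr)\ge2\,\widehat h(\mathbf 0)=2^{1-m}\operatorname{val}(h).$$

Thus $Q\le2^{m-1}$. Equality holds, since the images under $\phi$ of the even-weight words, translated into $S_2$, form a code of this size and minimum distance 4. On the other hand, the $2^m$ words $(\mathbf u\mid\mathbf u\mid\sum_iu_i)$ have minimum distance 3, so $D(n,3)\ge2^m$. We conclude that

$$A(2m+1,3;S_2)=Q=2^{m-1},\qquad\text{whereas}\qquad\sqrt L=2^{m-1/2}.$$

Table I compares the two bounds at $n=13$. Its values of $D$ and $\sqrt L$ are taken from [1, Table II]. Its last row is computed from them by Corollary IV.1, up to their rounding.

**Table I.** Upper bounds on $A(13,d;S_2)$.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $D$ | 4096 | 512 | 292.571 | 64 | 40 | 8 | 5.333 | 3.333 | 2.857 |
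| $\sqrt L$ | 64 | 45.255 | 45.255 | 22.627 | 17.889 | 5.657 | 4.619 | 2.828 | 2.619 |
| $Q$ | 64 | 32 | 32 | 8 | 8 | 4 | 4 | 2.4 | 2.4 |

## V. Conclusion

In this work, we derived the counting theorem of [1] from two applications of one product expansion. The proof removes the intermediate theorems used in earlier arguments, though it rests on the same cancellation. We then obtained the LP bound of [1] and its comparison results from a single chain of inequalities. This produced a bound $Q$ that is never weaker, and that is strictly stronger for the 2-charge constraint at distance 3 and every odd blocklength $n\ge5$.

We have determined the gap between $Q$ and $\sqrt L$ only for affine constraints. It would be interesting to know its size for the runlength-limited and subblock constraints studied in [1].

## References

[1] V. A. Rameshwar and N. Kashyap, "Estimating the sizes of binary error-correcting constrained codes," arXiv:2301.05098, 2023.

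[2] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[3] G. D. Forney, Jr., "Codes on graphs: Duality and MacWilliams identities," arXiv:0911.5508, 2009.

[4] J. A. Wood, "Dualities for finite abelian groups and applications to coding theory," arXiv:2601.03126, 2026.

[5] S. C. Chang and J. K. Wolf, "A simple derivation of the MacWilliams' identity for linear codes," *IEEE Trans. Inf. Theory*, vol. 26, no. 4, pp. 476–477, 1980.

[6] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[7] N. Linial and E. Loyfer, "An elementary proof of the first LP bound on the rate of binary codes," arXiv:2303.16619, 2023.

[8] B. H. Marcus, R. M. Roth, and P. H. Siegel, *An Introduction to Coding for Constrained Systems*, lecture notes, 2001.

[9] A. Fazeli, A. Vardy, and E. Yaakobi, "Generalized sphere packing bound," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, pp. 2313–2334, 2015.
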